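# ELIMINATING k VARIABLES FROM N LINEAR INEQUALITIES: THE EXPONENT k+1 IS OPTIMAL UNDER THE STRONG EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem studied is the following. A convex polyhedral set is defined by $N$ inequalities, none redundant. How long does it take to eliminate $k$ variables and define the projection without redundancy?

It suffices to examine all sets of at most $k+1$ inequalities. For $k=1$ this is Fourier's pairing. We prove that, under the Strong Exponential Time Hypothesis, the exponent $k+1$ cannot be lowered for any fixed $k$, even if the running time may also be multiplied by any fixed power of the size of the answer. This remains true when the inequalities are given by the extreme vectors of a cone

$$wA=0,\quad w\ge 0,$$

where $A$ is a small matrix with entries $0,\pm1$, and the results of all earlier eliminations are supplied.

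Under the same hypothesis, the exponent 2 is therefore optimal for one step of the Double Description Method. It is also optimal for listing the edges of a polytope from its vertices and inequalities, with time measured against the number of vertices and edges.

## 1. INTRODUCTION

We are concerned with the time needed to eliminate variables $x$ from a system

$$Ax+By\ge d, \tag{1.1}$$

where $A$ is an integer matrix with $m$ rows and $n$ columns.

Let $A^{(j)}$ consist of the first $j$ columns of $A$, and put

$$C_j=\{w \mid wA^{(j)}=0,\ w\ge0\}. \tag{1.2}$$

Let $G_j$ contain the primitive integer vector on each extreme ray of $C_j$. After $x_1,\dots,x_j$ have been eliminated, the remaining variables are constrained by

$$wAx+wBy\ge wd,\qquad w\in G_j. \tag{1.3}$$

Kohler [17] showed that no shorter list of multipliers serves for every $B$ and $d$. In particular, (1.3) has no redundant member when $B=I$ and $d=0$.

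Both his method and the Double Description Method [19] pass from $G_j$ to $G_{j+1}$ by examining every pair of vectors which take opposite signs on the next column. Only the adjacent pairs contribute, and they may be very few. Kohler [17, Section 7] suggested that a lexicographic arrangement of the vectors, according to their nonzero positions, might reveal these pairs more cheaply. The question behind this suggestion is whether any method can avoid paying for the pairs which contribute nothing.

We answer it under a standard assumption. A *$c$-formula* is a conjunction of clauses, each a disjunction of at most $c$ literals.

**Strong Exponential Time Hypothesis (SETH)** [10]. For every $\eta>0$ there is a $c$ such that satisfiability of $c$-formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

Our main result is Theorem 5.2. Suppose that $A$ and $G_0,\dots,G_{n-k}$ are given, that the longest of these lists has $N$ members, and that $N'=1+|G_n|$. Then $G_n$ can be found with $O(N^{k+1})$ rank tests. Under SETH, for fixed $k\ge1$, $0<\varepsilon<1$ and $b\ge0$, it cannot be found in time

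$$O\!\left(N^{\,k+1-\varepsilon}\,(N')^{b}\,2^{\,m^{1-\varepsilon}}\right). \tag{1.4}$$

The last factor exceeds every polynomial in $m$. With $k=1$, it follows under SETH that no ordering of the vectors, and no data structure, lowers the worst-case exponent of the pairing step.

Section 2 gives the elementary upper bounds, and shows that sorting does succeed when there is little degeneracy. Section 3 proves a lower bound for general systems in a fixed number of variables, which displays the idea in a simple form. That argument does not apply to (1.3), because the list must then be the complete set of extreme vectors of a cone with few defining inequalities. Such a cone is constructed in Section 4 and used in Section 5. Earlier work is discussed in Section 6, and applications follow in Section 7.

Algorithms are deterministic throughout. The same proofs apply to randomized algorithms if the hypothesis is assumed for them.

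## 2. ELIMINATION BY PAIRING AND BY SORTING

Write $I(w)$ for the set of indices at which $w$ is nonzero. We use two classical facts [17, Section 4].

(i) A nonzero $w\in C_j$ is extreme if and only if the rows of $A^{(j)}$ indexed by $I(w)$ have rank $|I(w)|-1$. We call this the *rank test*.

(ii) A member $w$ of $G_j$ is determined by $I(w)$.

By Cramer's rule, the members of $G_j$ have length polynomial in the length of $A$.

**Lemma 2.1**

Let $\Gamma$ be a cone which contains no line and is generated by a finite set $G$. Let $L$ be the null space of $k$ linear forms. Every extreme ray of $\Gamma\cap L$ is spanned by a positive combination of a set $S\subseteq G$ such that $|S|\le k+1$ and $\operatorname{span}(S)\cap L$ is a line. In particular, there are at most $(|G|+1)^{k+1}$ such rays.

**Proof:**

Let $z$ span the ray. By Carathéodory's theorem, $z$ is a positive combination of a linearly independent set $S\subseteq G$. Suppose that $\operatorname{span}(S)\cap L$ contains a vector $z'$ independent of $z$. Then $z\pm\theta z'\in\Gamma\cap L$ for small $\theta>0$, so $z$ is not extreme. Hence the intersection is a line. Its dimension is at least $|S|-k$, and therefore $|S|\le k+1$.

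Q.E.D.

**Theorem 2.2**

For fixed $k$, the list $G_{j+k}$ can be found from $A$ and $G_j$ in time $(|G_j|+1)^{k+1}$ times a polynomial in the length of $A$.

**Proof:**

Let $L$ be the null space of the $k$ new columns. For each $S\subseteq G_j$ with at most $k+1$ members, compute $\operatorname{span}(S)\cap L$. If this is a line containing a nonzero nonnegative vector, apply the rank test to that vector. Normalize the vectors which pass, and remove repetitions by sorting. By Lemma 2.1 nothing is missed.

Q.E.D.

Kohler's suggestion can be carried out when the vectors have nearly as many nonzero components as the rank test permits.

**Theorem 2.3**

Let $A^{(j)}$ have rank $\rho$, and suppose that $|I(w)|\ge\rho+1-t$ for every $w\in G_j$. Then $G_{j+1}$ can be found from $A$ and $G_j$ in time $(|G_j|+1)(m+1)^{2t+2}$ times a polynomial in the length of $A$.

**Proof:**

A member of $G_{j+1}$ which is not in $G_j$ is a positive combination of two members $w,w'$ of $G_j$. The rank test gives $|I(w)\cup I(w')|\le\rho+2$. Thus $I(w')$ is obtained from $I(w)$ by adding at most $t+1$ indices and deleting at most $t+1$.

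Sort $G_j$ lexicographically by the sets $I(w)$. For each $w$, look up the at most $(m+1)^{2t+2}$ possible sets $I(w')$, and treat each pair found as in Theorem 2.2. A search takes $O(m)$ comparisons, since $|G_j|\le 2^m$.

Q.E.D.

## 3. SYSTEMS IN A FIXED NUMBER OF VARIABLES

In this section and the next, the variables of a formula are divided into $k+1$ *parts*, and each part is divided into *groups*. A *value* of a group is a truth assignment to its variables. Values of different groups are regarded as distinct. An assignment to several groups is thus a set containing one value of each.

**Theorem 3.1**

Assume SETH, and fix $k\ge1$, $0<\varepsilon<1$ and $b\ge0$. There is a constant $n_0$ for which the following problem cannot be solved in time $O(N^{k+1-\varepsilon}(N')^b)$.

The input is an irredundant system of $N$ homogeneous inequalities in $n_0$ variables. It has an interior point, and its coefficients are integers of absolute value at most $N$. The output is an irredundant system, with $N'-1$ inequalities, for the projection which eliminates the first $k$ variables.

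**Proof:**

Put $\eta=\varepsilon/(2k+2)$ and take $c\ge2$ as in SETH. Choose an integer $R>c$ with $bc\le R\varepsilon/2$. Put $T=(k+1)R$ and $n_0=k+4T$.

Let $\varphi$ be a $c$-formula in $\nu$ variables. By adding fewer than $T$ unused variables we may suppose that $T$ divides $\nu$. Give each part $R$ groups of equal size, so that every group has $q=2^{\nu/T}$ values.

Call an assignment $\tau$ to exactly $c$ groups *bad* if it makes every literal of some clause false. A complete assignment fails to satisfy $\varphi$ exactly when it contains a bad $\tau$.

Divide $\mathbb R^{3T}$ into one block of three coordinates for each group. If $a$ is the $i$th value of its group, let $t_a$ have $(1,i,i^2)$ in the block of that group and zero elsewhere. Let $f_J$ be the unit vector of $\mathbb R^T$ belonging to group $J$. Let $\chi_1,\dots,\chi_k$ be the unit vectors of $\mathbb R^k$, and put $\chi_0=-\chi_1-\dots-\chi_k$.

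The coefficient vectors of our inequalities lie in $\mathbb R^k\times\mathbb R^{3T}\times\mathbb R^T$. They are

$$
\begin{aligned}
p_\sigma&=\Big(\chi_i,\ \sum_{a\in\sigma}t_a,\ 0\Big), &&\sigma\text{ an assignment to part } i,\\
r_a&=\big(0,\ t_a,\ f_J\big), &&a\text{ a value of group }J,\\
u_\tau&=\Big(0,\ \sum_{a\in\tau}t_a,\ -\!\!\sum_{J\text{ not assigned by }\tau}\!\! f_J\Big), &&\tau\text{ bad}.
\end{aligned}\tag{3.1}
$$

There are $N=\Theta(q^R)$ of them, and their entries have absolute value at most $q^2\le N$. Let $\Gamma$ be the cone which they generate. The sum of the first coordinates of the $T$ blocks is positive on each vector. Hence $\Gamma$ contains no line, and the system has an interior point.

We use the following observation.

$(*)$ Let $\pi$ be an assignment to some of the groups. If a positive combination of vectors (3.1) has middle component $\sum_{a\in\pi}t_a$, then these vectors involve only values in $\pi$.

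To see this, suppose that $\pi$ gives a group its $i_0$th value. There is a linear form on its block which takes $(1,i,i^2)$ to $(i-i_0)^2$. On the block of a group not assigned by $\pi$, take the first coordinate instead. The sum of these forms is zero on $t_a$ for $a\in\pi$ and positive on every other $t_a$. This proves $(*)$.

No vector in (3.1) is a nonnegative combination of the others. By $(*)$, the other vectors available to represent $p_\sigma$ have first component zero. None is available for $r_a$. Only vectors $r_a$ are available for $u_\tau$, and they cannot produce its negative last component. By Farkas' Lemma the system is irredundant.

Let $L$ be the subspace on which the first $k$ coordinates vanish. Again by Farkas' Lemma, the required output has one inequality for each extreme ray of $\Gamma\cap L$. A combination of vectors (3.1) lies in $L$ exactly when it gives the same total weight to the $p_\sigma$ of every part. Therefore $\Gamma\cap L$ is generated by the $r_a$, the $u_\tau$, and the vectors

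$$z_\sigma=\Big(0,\ \sum_{a\in\sigma}t_a,\ 0\Big),\qquad \sigma\text{ a complete assignment}.$$

If $\sigma$ contains a bad $\tau$, then

$$z_\sigma=u_\tau+\sum_{a\in\sigma\setminus\tau}r_a. \tag{3.2}$$

So if $\varphi$ is unsatisfiable, then $N'=O(q^c)$ and no output vector has last component zero.

Suppose instead that $\sigma$ satisfies $\varphi$. By $(*)$, a representation of $z_\sigma$ by vectors (3.1) uses no $u_\tau$. Since its last component is zero, it then uses no $r_a$. It uses only the $k+1$ vectors $p$ obtained by restricting $\sigma$ to the parts, and their only combinations in $L$ are multiples of $z_\sigma$. Thus $z_\sigma$ is extreme in $\Gamma\cap L$.

Now run the supposed algorithm for the number of steps which it would be allowed if $\varphi$ were unsatisfiable. This number is

$$O\big(q^{R(k+1-\varepsilon)+bc}\big)=O\big(2^{(1-\eta)\nu}\big).$$

The formula is satisfiable exactly when the algorithm fails to finish or returns a vector with last component zero. Constructing the input takes time $2^{\nu/(k+1)}\nu^{O(1)}$, which is within the same bound. This contradicts the choice of $c$.

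Q.E.D.

The exponent $k+1$ is attained in every fixed dimension. By the rank test, at most $(N+1)^{k+1}$ combinations of the inequalities suffice to define the projection. An interior point can be found in linear time [18], and polarity about it turns the removal of redundant inequalities into a search for extreme points. Clarkson [5] finds the $h$ extreme points among $r$ points in fixed dimension with $O(rh)$ arithmetic operations. The total is $O(N^{k+1}N')$ operations.

## 4. THE CONVEX CONE OF A FORMULA

We did not need to know the facets of $\Gamma$ in Section 3. To reach (1.2) we need a cone in which an identity like (3.2) holds, which has few facets, and whose sections have few extreme rays.

Let $\varphi$ be a $c$-formula in $\nu$ variables, without empty clauses, in which each variable occurs in at most $\Delta$ clauses. Let $g$ be a positive integer and $R$ a power of two. They will be chosen in Lemma 4.3. We treat $k,c,\Delta,g,R$ as constants and take $\nu$ large. We need the following definitions.

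(i) Divide the variables into $k+1$ parts of size at most $\nu'=\lceil\nu/(k+1)\rceil$. Let $K$ be the largest power of two not exceeding $\nu'/g$. Divide each part into $K$ groups of at most $2g$ variables.

(ii) A clause *touches* the groups which contain its variables. At most $D=2g\Delta$ clauses touch any group. If $\gamma$ touches $J$, let $F(\gamma,J)$ be the set of values of $J$ which make all the literals of $\gamma$ in that group false.

(iii) Make the groups of each part the leaves of a complete binary tree. Join these $k+1$ trees into one binary tree by $k$ further nodes, called *joining nodes*. A node is *low* if its subtree has at most $K/R$ leaves. All leaves are low, and there are $(k+1)R$ maximal low nodes.

(iv) Among the low nodes whose subtrees contain no group touched by $\gamma$, let $V(\gamma)$ be the set of maximal ones. Their subtrees partition the untouched groups. In particular $V(\gamma)$ is not empty. A member of $V(\gamma)$ is either a maximal low node or has a touched group in the subtree of its sibling. Hence

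$$|V(\gamma)|\le (k+1)R+c\log_2K=O(\log\nu).$$

(v) Introduce a coordinate $\alpha(a)$ for each value $a$, and a coordinate $\beta(\gamma,v)$ for each clause $\gamma$ and each $v\in V(\gamma)$. Denote the corresponding unit vectors by $e_a$ and $f_{\gamma v}$. For a set $F$ of values, write $\alpha(F)=\sum_{a\in F}\alpha(a)$.

(vi) Let $\tau$ choose one value from $F(\gamma,J)$ for each group $J$ touched by $\gamma$. Put

$$u_{\gamma\tau}=\sum_{a\in\tau}e_a-\sum_{v\in V(\gamma)}f_{\gamma v}.$$

There are $O(\nu)$ such vectors. Let $P$ be the cone generated by all the $e_a$, $f_{\gamma v}$ and $u_{\gamma\tau}$.

**Lemma 4.1**

The cone $P$ is defined by $\alpha\ge0$ and the inequalities

$$\alpha\Big(\bigcup_{\gamma\in H}F(\gamma,J)\Big)+\sum_{\gamma\in H}\beta\big(\gamma,v(\gamma)\big)\ \ge\ 0. \tag{4.1}$$

Here $J$ is any group, $H$ is any nonempty set of clauses touching $J$, and $v(\gamma)$ is any member of $V(\gamma)$. There are at most $\nu(\log\nu)^{O(1)}$ inequalities in all.

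**Proof:**

The unit vectors satisfy (4.1). So does $u_{\gamma\tau}$: a negative term occurs only when $\gamma\in H$, and then the first term is $1$ and the sum is $-1$.

Conversely, let $(\alpha,\beta)$ satisfy the inequalities. Define the shortage of a clause by

$$s_\gamma=\max\Big(0,\ \max_{v\in V(\gamma)}-\beta(\gamma,v)\Big).$$

Fix a group $J$. Apply (4.1) to clauses with positive shortage, at nodes where the shortage is attained. Together with $\alpha\ge0$, this gives

$$\sum_{\gamma\in H}s_\gamma\le\alpha\Big(\bigcup_{\gamma\in H}F(\gamma,J)\Big)$$

for every set $H$ of clauses touching $J$. By the supply-demand theorem [8], these conditions imply that there are numbers $\theta(\gamma,a)\ge0$, for $a\in F(\gamma,J)$, with

$$\sum_{a\in F(\gamma,J)}\theta(\gamma,a)=s_\gamma,\qquad \sum_\gamma\theta(\gamma,a)\le\alpha(a).$$

Choose such numbers in every group. When $s_\gamma>0$, give $u_{\gamma\tau}$ the weight $s_\gamma\prod_{a\in\tau}\big(\theta(\gamma,a)/s_\gamma\big)$. Subtracting the resulting combination from $(\alpha,\beta)$ lowers $\alpha(a)$ by $\sum_\gamma\theta(\gamma,a)$ and raises $\beta(\gamma,v)$ by $s_\gamma$. The remainder is nonnegative, and so $(\alpha,\beta)\in P$.

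Each of the $O(\nu)$ groups contributes at most $(1+\max_\gamma|V(\gamma)|)^D$ inequalities (4.1), which gives the count.

Q.E.D.

We next cut $P$ by one equation for each internal node of the tree. Write $v'$ and $v''$ for the left and right children of $v$. Define linear forms

$$
\lambda_v=\begin{cases}
\alpha(\text{values of }v)-\sum_\gamma\beta(\gamma,v), & v\text{ a leaf},\\[2pt]
\lambda_{v'}-\sum_\gamma\beta(\gamma,v), & v\text{ internal},
\end{cases}
$$

where the sums extend over the clauses with $v\in V(\gamma)$. The equation of an internal node $v$ is

$$\lambda_{v'}=\lambda_{v''}. \tag{4.2}$$

Every $u_{\gamma\tau}$ satisfies all these equations. Indeed, on this vector $\lambda$ is $0$ at the nodes strictly below a member of $V(\gamma)$, and $1$ at all other nodes.

Three more kinds of vector will occur.

(vii) If $\sigma$ is an assignment to the groups in the subtree of $v$, its *assignment vector* is $p(v,\sigma)=\sum_{a\in\sigma}e_a$. On it, $\lambda=1$ throughout that subtree.

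(viii) A *cut vector* of $v$ is a sum $\sum_i f_{\gamma_iv_i}$ in which the subtrees of the $v_i$ partition the leaves of the subtree of $v$. On it, $\lambda=0$ strictly below the $v_i$, and $\lambda=-1$ at the other nodes of the subtree of $v$.

(ix) A *balanced vector* at $v$ is a sum $p(v,\sigma)+f_{\gamma v}$, where $v\in V(\gamma)$. On it, $\lambda=1$ strictly below $v$ and $\lambda=0$ elsewhere. It therefore satisfies all the equations (4.2).

Call a set $W$ of nodes *closed* if it contains all leaves and the children of each of its members. Let $P_W$ be the set of points of $P$ which satisfy the equations of the internal nodes in $W$.

**Lemma 4.2**

If $W$ is closed, then $P_W$ is generated by

(a) the vectors $u_{\gamma\tau}$;

(b) the balanced vectors at nodes in $W$, and the $f_{\gamma v}$ with $v\notin W$;

(c) the cut vectors of the maximal nodes of $W$;

(d) the assignment vectors of the maximal nodes of $W$.

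**Proof:**

These vectors lie in $P_W$. This follows from the values of $\lambda$ given above, and from the fact that $f_{\gamma v}$ affects $\lambda$ only at $v$ and its ancestors.

A point of $P_W$ is a nonnegative combination of vectors (a) plus a nonnegative vector. The latter also satisfies the equations of $W$. Remove its terms $f_{\gamma v}$ with $v\notin W$, and split the rest among the subtrees of the maximal nodes of $W$. It now suffices to prove the following assertion.

*Let $\zeta\ge0$ involve only coordinates belonging to the subtree of $v$, and let it satisfy all the equations of that subtree. Then $\zeta$ is a nonnegative combination of balanced vectors in the subtree, plus a remainder. If $\lambda_v(\zeta)=0$, the remainder is zero. Otherwise it is $|\lambda_v(\zeta)|$ times a convex combination of assignment vectors of $v$ when $\lambda_v(\zeta)>0$, and of cut vectors of $v$ when $\lambda_v(\zeta)<0$.*

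We use induction from the leaves upward. Write

$$\zeta=\zeta_0+\sum_\gamma\beta(\gamma,v)f_{\gamma v},\qquad \mu=\lambda_v(\zeta_0),\qquad \omega=\sum_\gamma\beta(\gamma,v).$$

Then $\lambda_v(\zeta)=\mu-\omega$.

First consider $\zeta_0$. If $v$ is a leaf, $\zeta_0$ is a combination of the $e_a$ with total weight $\mu$, so it has the required form. If $v$ is internal, split $\zeta_0$ between the two child subtrees. By (4.2), both pieces have the value $\mu$ at their roots. By induction, their remainders are of the same kind and have the same total weight $|\mu|$. Assignment vectors of $v'$ and $v''$ add to an assignment vector of $v$, and the same holds for cut vectors. Taking products of the weights in the two convex combinations puts $\zeta_0$ in the required form.

Each $f_{\gamma v}$ is itself a cut vector of $v$. So if $\mu\le0$ the assertion follows for $\zeta$. If $\mu>0$, pair assignment vectors of total weight $\min(\mu,\omega)$ with vectors $f_{\gamma v}$ of the same total weight. The pairs are balanced vectors. What is left has weight $|\mu-\omega|$ and is of the required kind.

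Q.E.D.

**Lemma 4.3**

Given $k,c,\Delta$ and $\delta>0$, we can choose $g$ and $R$ so that, for large $\nu$ and every closed $W$, there are at most $2^{\delta\nu}$ vectors of kinds (a), (b) and (c). They can be listed in time $2^{\delta\nu}\nu^{O(1)}$.

**Proof:**

There are $O(\nu)$ vectors (a). The subtree of a low node contains at most $2gK/R\le2\nu/R$ variables. So there are at most $2^{2\nu/R}\nu^{O(1)}$ vectors (b).

For a low node $v$, let $d_v$ be the number of clauses with $v\in V(\gamma)$. A cut vector chooses at most one such clause at each low node. All vectors (c) are therefore found among $\prod_v(1+d_v)$ choices.

The $(k+1)R$ maximal low nodes contribute a factor $\nu^{O(1)}$ to this product. If $v$ is any other low node and has $2^h$ leaves, every clause counted by $d_v$ touches the subtree of its sibling. Hence $d_v\le D2^h$. There are at most $(k+1)K/2^h$ such nodes, and $(k+1)K\le2\nu/g$. The binary logarithm of their contribution is thus at most

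$$\frac{2\nu}{g}\sum_{h\ge0}\frac{h+\log_2(1+D)}{2^h}=\frac{4\nu}{g}\big(1+\log_2(1+2g\Delta)\big).$$

Choose $g$ so that this is at most $\delta\nu/2$, and choose $R\ge4/\delta$.

Q.E.D.

This count is the reason for using a tree. It lets a small subtree occur in $V(\gamma)$ for only a few clauses.

**Lemma 4.4**

Let $\sigma$ be a complete assignment. If $\sigma$ falsifies a clause $\gamma$, and $\tau$ is its restriction to the groups touched by $\gamma$, then

$$\sum_{a\in\sigma}e_a=u_{\gamma\tau}+\sum_{v\in V(\gamma)}\big(p(v,\sigma_v)+f_{\gamma v}\big), \tag{4.3}$$

where $\sigma_v$ is the restriction of $\sigma$ to the subtree of $v$. If $\sigma$ satisfies $\varphi$, then the vectors $e_a$ with $a\in\sigma$ generate a face of $P$.

**Proof:**

Identity (4.3) holds because the subtrees of $V(\gamma)$ partition the untouched groups.

Let $\sigma$ satisfy $\varphi$. The conditions $\alpha(a)=0$ for $a\notin\sigma$ define a face of $P$. This face contains no $u_{\gamma\tau}$, since $\tau\subseteq\sigma$ would falsify $\gamma$. It is therefore the orthant generated by the $e_a$ with $a\in\sigma$ and all the $f_{\gamma v}$. Setting $\beta=0$ gives the required face.

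Q.E.D.

**Example**

A case too small for the size conventions above shows the mechanism. Let the groups be three single variables, with values $1T,1F,2T,2F,3T,3F$. Let only the leaves be low, and let the only clause be the disjunction of the first two variables.

There is one coordinate $\beta$, belonging to the third leaf, and one vector $u=e_{1F}+e_{2F}-f$. The cone $P$ is

$$\alpha\ge0,\qquad \alpha(1F)+\beta\ge0,\qquad \alpha(2F)+\beta\ge0,$$

and the equations are

$$\alpha(1T)+\alpha(1F)=\alpha(2T)+\alpha(2F)=\alpha(3T)+\alpha(3F)-\beta.$$

The extreme vectors of the section are $u$, $e_{3T}+f$, $e_{3F}+f$, and the six satisfying assignments. The two falsifying assignments lie in the section but decompose. For instance,

$$e_{1F}+e_{2F}+e_{3T}=u+(e_{3T}+f).$$

## 5. THE KEY THEOREM

We now express the construction as an elimination problem. The first theorem uses no unproved hypothesis.

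**Theorem 5.1**

Fix $k,c,\Delta$ and $0<\delta\le1/(k+1)$. Let $\varphi$ be as in Section 4, with $\nu$ large. In polynomial time we can construct a matrix $A$ with entries $0,\pm1$ and with $n\le m\le\nu(\log\nu)^{O(1)}$, together with a linear map $w\mapsto\beta(w)$, such that:

(i) all of $G_0,\dots,G_{n-k}$ can be listed in time $2^{\nu/(k+1)}\nu^{O(1)}$;

(ii) if $\varphi$ is unsatisfiable, then $|G_n|\le2^{\delta\nu}$;

(iii) $\varphi$ is satisfiable if and only if $\beta(w)=0$ for some $w\in G_n$.

**Proof:**

*The matrix.* Choose $g$ and $R$ as in Lemma 4.3. Order the groups, and let $J(\gamma)$ be the first group touched by $\gamma$. Write the inequalities of Lemma 4.1 as $L_1\ge0,\dots,L_{m_0}\ge0$. Begin with the *basic* inequalities

$$\alpha(a)\ge0,\qquad \alpha\big(F(\gamma,J(\gamma))\big)+\beta(\gamma,v)\ge0,$$

and list the others group by group.

The basic forms $L_1,\dots,L_{d_0}$ are a system of coordinates. For $w\in\mathbb R^{m_0}$, let $\zeta(w)=(\alpha(w),\beta(w))$ be the point at which they take the values $w_1,\dots,w_{d_0}$. With the evident indexing,

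$$\alpha(a)=w_a,\qquad \beta(\gamma,v)=w_{\gamma v}-\sum_{a\in F(\gamma,J(\gamma))}w_a. \tag{5.1}$$

Impose on $w\ge0$ first the equations

$$w_i-L_i(\zeta(w))=0,\qquad i=d_0+1,\dots,m_0. \tag{5.2}$$

Then impose the equations (4.2) on $\zeta(w)$, taking children before parents and the $k$ joining nodes last.

In any $L_i$ or $\lambda_v$, each clause contributes at most one coordinate $\beta$. For $\lambda_v$ this is because the nodes involved lie on one descending path. A variable $w_a$ occurs in (5.1) for at most $D$ clauses. Hence all coefficients in our equations are integers of absolute value at most $Q=2D+2$.

Replace each $w_i$ by $Q$ copies. Before all the other equations, place equations which make consecutive copies equal. Each remaining coefficient can now be distributed over the copies as entries $0,\pm1$. The resulting equations, in order, are the columns of $A$.

We have $m=Qm_0$. We also have $n\le m$, because the tree has fewer than $d_0$ internal nodes.

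*Proof of (i).* While the copies are being identified, $C_j$ is generated by at most $m$ vectors with disjoint supports. Afterwards we may disregard the copies.

When (5.2) has been imposed up to index $i$, the cone $C_j$ is linearly isomorphic to

$$\{\zeta\mid L_1(\zeta)\ge0,\dots,L_i(\zeta)\ge0\}\times\mathbb R_+^{\,m_0-i}. \tag{5.3}$$

Suppose first that the inequalities imposed are the basic ones together with all those of an initial set of groups. Call the first factor of (5.3) $P'$. It is the product of two cones.

One involves the values of these groups and the clauses which touch them. It is the cone of Lemma 4.1, with each clause regarded as touching only groups in the initial set. The proof of that lemma applies without change. The other cone involves the remaining coordinates. It is defined by basic inequalities alone, and is simplicial. Thus $P'$ has $\nu^{O(1)}$ generators.

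Now impose any subset of the inequalities of the next group. Together they involve only

$$\rho\le2^{2g}+D\max_\gamma|V(\gamma)|=O(\log\nu)$$

coordinates. Let $z$ be an extreme vector of the resulting cone, and let $L$ be the null space of the new inequalities which are tight at $z$. Then $z$ is extreme in $P'\cap L$, since small displacements preserve the strict inequalities. The space $L$ can be specified by at most $\rho$ inequalities. By Lemma 2.1, the number of extreme rays is at most

$$(m_0+1)^{\rho}\big(\nu^{O(1)}\big)^{\rho+1}=2^{O(\log^2\nu)}.$$

By Theorem 2.2, all the lists up to the end of (5.2) can therefore be computed in time $2^{O(\log^2\nu)}$.

From then on, $C_j$ is linearly isomorphic to $P_W$ for a closed set $W$. For $j\le n-k$, the set $W$ contains no joining node. Each maximal node of $W$ then lies within one part and has at most $2^{\nu'}$ assignment vectors. By Lemmas 4.2 and 4.3, we can list generators of $C_j$ in time $2^{\nu/(k+1)}\nu^{O(1)}$. The rank test selects $G_j$ from them.

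*Proof of (ii) and (iii).* For $j=n$, the set $W$ is the whole tree. If $\varphi$ is unsatisfiable, (4.3) expresses every vector of kind (d) by vectors of kinds (a) and (b). So $P_W$ is generated by the at most $2^{\delta\nu}$ vectors of kinds (a), (b) and (c). Each of these has $\beta\ne0$.

If $\sigma$ satisfies $\varphi$, take the face of $P$ given by Lemma 4.4. On this face, the equations (4.2) say that all $\alpha(a)$ with $a\in\sigma$ are equal. Hence $\sum_{a\in\sigma}e_a$ spans an extreme ray of $P_W$, and it has $\beta=0$.

Q.E.D.

To pass to arbitrary formulas we use a theorem of Impagliazzo, Paturi and Zane [11], in the form stated in [10].

**Sparsification Lemma.** For every $c$ and $\delta>0$ there is a $\Delta$ with the following property. In time $2^{\delta\nu}\nu^{O(1)}$, a $c$-formula in $\nu$ variables can be written as a disjunction of at most $2^{\delta\nu}$ $c$-formulas in the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

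**Theorem 5.2**

Assume SETH, and fix $k\ge1$, $0<\varepsilon<1$ and $b\ge0$. Consider the problem of finding $G_n$, given a matrix $A$ with entries $0,\pm1$ and $k\le n\le m$, and given $G_0,\dots,G_{n-k}$. Put

$$N=\max_{j\le n-k}|G_j|,\qquad N'=1+|G_n|.$$

No algorithm solves this problem in time $O\big(N^{k+1-\varepsilon}(N')^b\,2^{m^{1-\varepsilon}}\big)$.

**Proof:**

Suppose that there is such an algorithm. Put $\eta=\varepsilon/(k+1)$ and $\delta=\eta/(2b+2)$. Let $c$ be arbitrary. Apply the Sparsification Lemma to a given $c$-formula, and discard any resulting formula which has an empty clause.

For each remaining formula $\varphi$, construct $A$ and $G_0,\dots,G_{n-k}$ by Theorem 5.1. Then

$$N\le2^{\nu/(k+1)+o(\nu)},\qquad m^{1-\varepsilon}=o(\nu).$$

If $\varphi$ is unsatisfiable, then $N'\le1+2^{\delta\nu}$. The algorithm must in that case finish within

$$2^{(1-\eta+b\delta+o(1))\nu}$$

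steps. Run it for this long. If it does not finish, $\varphi$ is satisfiable. If it does finish, Theorem 5.1(iii) decides the matter.

Preparing the input takes no longer than this, because $1/(k+1)\le1-\eta$. Summing over at most $2^{\delta\nu}$ formulas, we decide the original formula in time

$$2^{(1-\eta+(b+1)\delta+o(1))\nu}=2^{(1-\eta/2+o(1))\nu}.$$

Since $\eta$ does not depend on $c$, this contradicts SETH.

Q.E.D.

Two remarks describe the scope of the theorem.

(1) If the number $t$ in Theorem 2.3 is at most $m^{1-2\varepsilon}$, sorting performs one elimination on such matrices in time $O(N\,2^{m^{1-\varepsilon}})$. Without a restriction on $t$, SETH excludes even $O(N^{2-\varepsilon}2^{m^{1-\varepsilon}})$. It is therefore strong degeneracy which defeats Kohler's suggestion.

(2) The result concerns the worst case and the exponent of $N$. It does not exclude savings by a factor $N^{o(1)}$, or large savings on particular classes of matrices.

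## 6. COMPARISON WITH OTHER RESULTS

The rules which discard redundant combinations by inspecting their nonzero positions are due to Chernikov [4] and Kohler [17]. Lemma 2.1 is a form of their counting rule, and we claim no novelty for Section 2. Fukuda and Prodon [7] discuss adjacency tests for the Double Description Method. Terzer and Stelling [21] arrange the vectors in trees according to their zero patterns, which is close to what Kohler proposed. Burton [3] identifies the search for adjacent pairs as the main bottleneck of the method. I know of no earlier superlinear lower bound for this search, conditional or otherwise, when the output is small.

The classical lower bounds for incremental methods have a different source. Avis, Bremner and Seidel [1] and Bremner [2] exhibit polytopes for which the intermediate lists become very long, in [2] for every order of insertion. Choosing an order which keeps the lists short is still an active subject [15]. Those bounds leave open whether each step could take time nearly proportional to the lists it reads and writes. Under SETH, Theorem 5.2 shows that it cannot.

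Freund and Orlin [6] proved that it is coNP-complete to decide whether a polytope given by inequalities lies in one given by points. Tiwary [22] proved NP-hardness for computing the facets of a projection when arbitrarily many variables are eliminated. Theorem 3.1 is in the spirit of these reductions. It determines the exponent for each fixed number of eliminated variables, including one.

Khachiyan, Boros, Borys, Elbassioni and Gurvich [14] proved that it is hard to list the vertices of an unbounded polyhedron. Their reduction represents satisfying assignments by long cycles, while inconsistent choices produce short cycles. Identity (4.3) plays a similar role. Their theorem does not count the extreme directions as output, however, whereas $G_n$ must contain every extreme ray. Lemmas 4.2 and 4.3 supply the control which this requires. For the related problem of listing minimal transversals, Kobayashi, Kurita and Wasa [16] recently obtained a superpolynomial lower bound under the Exponential Time Hypothesis. We do not use their construction.

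The device of splitting the variables of a formula and listing the assignments of each part comes from Williams [23] and from Pătraşcu and Williams [20]. Encoding each choice by points in convex position in a separate plane, as in Section 3, is familiar from work such as [9].

## 7. APPLICATIONS

Throughout this section we assume SETH and fix $0<\varepsilon<1$. The matrices have entries $0,\pm1$ and $n\le m$.

**(i) The Complete Elimination**

Let $M=\max_{0\le j\le n}|G_j|$. Pairing, followed by the rank test, finds $G_n$ from $A$ in time $M^2m^{O(1)}$.

No algorithm finds $G_n$ from $A$ in time $O(M^{2-\varepsilon}2^{m^{1-\varepsilon}})$. For $k=1$ we have $M\le NN'$, so such an algorithm would contradict Theorem 5.2 with $b=2$.

The algorithm here need not be incremental. Measured against its own longest list, Kohler's method with the rank test has the best possible exponent.

Since Theorem 5.2 permits any fixed $b$, it also excludes time polynomial in $m$ and $|G_n|$ alone. This is a conditional negative answer to Problem 1 of [13], because the rays of $C_n$ correspond to the vertices of its section $\sum w_i=1$.

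**(ii) Adding One Inequality To A Double Description**

Suppose that we are given a pointed cone, defined by $m$ inequalities within a subspace, and all its extreme rays. We wish to find the extreme rays after one further inequality is imposed. Let $M$ now be the combined length of the old and new lists. This cannot be done in time $O(M^{2-\varepsilon}2^{m^{1-\varepsilon}})$.

Indeed, apply such an algorithm to $C_{n-1}$, using the last column of $A$ as an inequality. The extreme rays on which it is strict are rays of $C_{n-1}$. Those on which it is tight are exactly the rays of $C_n$. Thus $M\le2N+N'$, and the output contains $G_n$. This contradicts Theorem 5.2.

**(iii) Finding The Edges Of A Polytope**

The edges of a polytope with $N_0$ known vertices can be found by one rank computation for each pair. Kaibel and Pfetsch [12] give methods which use only the incidences of vertices and facets. The quadratic exponent is necessary even when the edges are few.

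**Theorem 7.1**

Assume SETH. No algorithm, given a polytope

$$\Big\{w\in\mathbb R^m\ \Big|\ wA=0,\ w\ge0,\ \sum_i w_i=1\Big\}$$

together with its $N_0$ vertices and their incidences with the inequalities, lists its $N_1$ edges in time $O\big((N_0+N_1)^{2-\varepsilon}2^{m^{1-\varepsilon}}\big)$.

**Proof:**

Use Theorem 5.1 with $k=1$ and $\delta=\varepsilon/12$, and omit the last column of the matrix. The cone over the polytope is then isomorphic to $P_W$, where $W$ contains every node except the root. Its vertices and incidences can be listed in time $2^{\nu/2+o(\nu)}$. Apart from at most $2^{\delta\nu}$ exceptions, the vertices correspond to assignments to one of the two parts.

Consider one assignment to each part, and let $\sigma$ be their union. If $\sigma$ satisfies $\varphi$, the face in Lemma 4.4 meets $P_W$ in the cone generated by the two assignment vectors. They are therefore adjacent vertices.

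If $\sigma$ does not satisfy $\varphi$, then (4.3) shows that every face containing both vectors contains some $u_{\gamma\tau}$. This vector has $\beta\ne0$ and so lies outside their span. They do not form an edge. Hence $\varphi$ is satisfiable exactly when some edge joins assignments to different parts.

Next consider two assignments to the same part which differ in at least two groups. Exchange their values in one of those groups. This gives two other assignment vectors, with the same sum, which lie outside the span of the original pair. So the original pair does not form an edge. An assignment is therefore adjacent to at most $K2^{2g}$ assignments to its own part.

It follows that, if $\varphi$ is unsatisfiable,

$$N_0+N_1\le N_0\big(1+2^{\delta\nu}+K2^{2g}\big)\le2^{(1/2+\delta+o(1))\nu}.$$

Run the supposed algorithm for the time which this bound allows. The formula is satisfiable exactly when the algorithm fails to finish or returns an edge between assignments to different parts.

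Combined with the Sparsification Lemma, this decides $c$-formulas, for every $c$, in time

$$2^{(1-\varepsilon/2+3\delta+o(1))\nu}=2^{(1-\varepsilon/4+o(1))\nu},$$

contrary to SETH.

Q.E.D.
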